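\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amssymb,amsthm}
\usepackage[cmex10]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{On Secure Exact-repair Regenerating Codes with at Most Two Pareto Optimal Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $(n,k,d)$ exact-repair regenerating codes that hide a file from an eavesdropper who sees the repair data of $\ell$ nodes. Ye, Liu, Shum and Yeung determined when the storage-bandwidth tradeoff curve has a single corner point for $k=d$, and gave a sufficient condition for $k<d$. For all $1\le \ell<k\le d<n$, and without assuming linearity, we give necessary and sufficient conditions for the curve to have one or two corner points, and we determine the curve in these cases. When there are more corner points, we determine the first two segments. If $d\ge 4(k-1)$, the same results hold with three corner points and three segments. In particular, the entire curve is determined for all $n$, $k$ and $d$ when $\ell\ge k-3$.
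\end{abstract}

\section{Introduction}
A regenerating code \cite{Dimakis} spreads a file over $n$ nodes. Any $k$ nodes recover the file, and any $d$ nodes can rebuild a lost one. The storage per node can be traded against the amount of data sent in a repair. Under exact repair, the best known tradeoff is that of the cascade codes of Elyasi and Mohajer \cite{Cascade} and the moulin codes of Duursma, Li and Wang \cite{Moulin}, which have the same parameters. These codes were recently shown to be optimal for $k=d$ by Tian \cite{TianKD}, for $k=4$ by Mohajer \cite{Mohajer}, and among linear codes for all parameters by Tian \cite{TianLin}. None of these three results involves an eavesdropper.

Security was added to the model by Pawar \textit{et al.} \cite{Pawar}, and Shah \textit{et al.} \cite{Shah} constructed secure codes of minimum bandwidth. If the eavesdropper sees the repair data of $\ell$ nodes, the minimum bandwidth point is often the only corner point of the tradeoff curve \cite{Tandon,Shao}. Ye \textit{et al.} \cite{YLSY} proved that for $k=d$ this happens exactly when $\ell\ge\lceil (d-1)/4\rceil$, and they found a sufficient condition for $k<d$. Much less is known below these thresholds. Shao \textit{et al.} \cite{Shao} determined the curve for $(n,k,d,\ell)=(7,6,6,1)$, which has two corner points. Elmahdy \textit{et al.} \cite{EKM} constructed secure determinant codes for $k=d$ and counted the corner points of that construction. Their converse applies only to determinant codes.

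In this paper we find the exact thresholds on $\ell$ for one and for two corner points, for every $n$, $k$ and $d$, together with the corresponding curves. For $d\ge4(k-1)$ we do the same for three corner points. The converse holds for arbitrary codes, and it allows the random key to be unrecoverable from $k$ nodes.

Several earlier ideas are used. As in \cite{Shao,YLSY}, we condition on the repair data of the wiretap nodes one node at a time. Our basic inequality combines Duursma's ordered repair bound \cite{Duursma} with auxiliary variables sampled independently at each node, a device introduced for this problem in \cite{TianKD} and adapted in \cite{Mohajer}. It is an entropic counterpart of the ordered repair inequality in \cite{TianLin}, with a Gray--Wyner cost \cite{GW} in place of a rank. The proof in \cite{TianLin} is completed by a deletion inequality that relies on linear algebra. We replace that step by two families of inequalities in which only some of the $k$ nodes are repaired.

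Section~\ref{sec:model} fixes the model, and Section~\ref{sec:main} states the main result and proves its achievability part. Section~\ref{sec:plain} establishes a bound that does not involve security. Section~\ref{sec:secure} derives the secure converse from it, and Section~\ref{sec:concl} concludes.

\section{Problem statement and notations}\label{sec:model}
We use the model of \cite{YLSY}, with $1\le\ell<k\le d<n$. Write $[j]=\{1,\dots,j\}$ and $[i:j]=\{i,\dots,j\}$. All random variables are finite. The file $M$ is uniform, with $B_s=H(M)>0$. Node $i$ stores a function $W_i$ of $M$ and an independent key. To repair node $j$ from a set $D$ of $d$ other nodes, each $i\in D$ sends a function $S_i^j(D)$ of $W_i$. The alphabets of $W_i$ and $S_i^j(D)$ have logarithmic sizes at most $\alpha$ and $\beta$. A \emph{secure code} satisfies three conditions.
\begin{itemize}
\item (\emph{Reconstruction}) $H(M|W_K)=0$ whenever $|K|=k$.
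\item (\emph{Regeneration}) $W_j$ is a function of $(S_i^j(D))_{i\in D}$ for all $j$ and $D$.
\item (\emph{Security}) If $|L|=\ell$, then $M$ is independent of the collection of all $S_i^j(D)$ with $j\in L$.
\end{itemize}
Let $\cR$ be the closure of the set of pairs $(\bar\alpha,\bar\beta)=(\alpha/B_s,\beta/B_s)$ attained by secure codes. It is convex by space sharing. Its boundary is the \emph{tradeoff curve}, and its extreme points are the \emph{corner points}.

Any $d+1$ nodes of a secure code form a secure code, so we take $n=d+1$ in the converse. We then omit $D$, and write $S_J^j=(S_i^j)_{i\in J}$, $S^j=S^j_{[n]\setminus\{j\}}$ and $S^L=(S^j)_{j\in L}$.

Throughout the paper,
\[ r=d-k,\qquad N=d-k+1,\qquad p=k-\ell. \]
For integers $\kappa,m\ge0$ define
\begin{equation}\label{eq:param}
\alpha_m(\kappa)=\sum_{q=0}^m\binom{\kappa}{q}r^{m-q},\qquad
F_m(\kappa)=\kappa\,\alpha_m(\kappa)-\binom{\kappa}{m+1},
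\end{equation}
with $0^0=1$ and $\alpha_m(\kappa)=0$ for $m<0$. For $\kappa\ge1$ put $\beta_m(\kappa)=\alpha_{m-1}(\kappa-1)$. For $1\le m\le\kappa$ these are the storage, file size and bandwidth of the moulin code of \emph{mode} $m$ with parameters $(\kappa,\kappa+r)$. Mode $0$ has $(\alpha_0,\beta_0,F_0)=(1,0,0)$. Pascal's rule gives
\begin{align}
\alpha_m(\kappa)&=\alpha_m(\kappa-1)+\beta_m(\kappa)=N\beta_m(\kappa)+\binom{\kappa-1}{m},\label{eq:id1}\\
F_m(\kappa)&=F_m(\kappa-1)+(\kappa+r)\beta_m(\kappa).\label{eq:id2}
\end{align}
For $0\le t\le\kappa-1$, let $\mu_t(\kappa)$ and $\nu_t(\kappa)$ solve
\begin{equation}\label{eq:munu}
F_m(\kappa)=\mu_t(\kappa)\,\alpha_m(\kappa)+\nu_t(\kappa)\,\beta_m(\kappa),\qquad m=t,\,t+1.
\end{equation}

\begin{proposition}\label{prop:facts}
Let $0\le t\le\kappa-1$, and omit the argument $\kappa$.
\begin{enumerate}
\item The system \eqref{eq:munu} has a unique solution, with $\nu_t>0$ and $\mu_t\ge0$. Moreover, $F_{t+1}\alpha_t>F_t\alpha_{t+1}$.
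\item If $t\ge1$, then $\mu_t>0$ and $F_{t-1}<\mu_t\alpha_{t-1}+\nu_t\beta_{t-1}$.
\item The ratio $\alpha_{t+1}/\alpha_t$ is nondecreasing in $\kappa$. If $t\ge1$, then $F_{t+1}(\kappa-1)/F_t(\kappa-1)<F_{t+1}(\kappa)/F_t(\kappa)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:facts}.
\end{proof}

\section{Thresholds for the number of corner points}\label{sec:main}
\subsection{Main results}
For $1\le m\le p$ define
\[ P_m=\left(\frac{\alpha_m(k)}{F_m(p)},\ \frac{\beta_m(k)}{F_m(p)}\right). \]
The point $P_1$ is the minimum bandwidth point of \cite{Shah}. Let
\begin{equation}\label{eq:Delta}
\Delta_m(\kappa)=F_{m+1}(p)\,\alpha_m(\kappa)-F_m(p)\,\alpha_{m+1}(\kappa),\qquad
m^*=\min\{m\ge1:\Delta_m(k)\le0\}.
\end{equation}
Since $F_{p+1}(p)=rF_p(p)$ and $\alpha_{p+1}(k)\ge r\alpha_p(k)$, we have $m^*\le p$. The storage decreases strictly along $P_1,\dots,P_{m^*}$. Put
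\[
\cC=\conv\{P_1,\dots,P_{m^*}\}+\mathbb{R}_{\ge0}^2,\qquad
\tau=\begin{cases}3,& d\ge4(k-1),\\ 2,&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:main}
Let $1\le\ell<k\le d<n$.
\begin{enumerate}
\item If $m^*\le\tau$, then $\cR=\cC$, and the corner points are exactly $P_1,\dots,P_{m^*}$.
\item If $m^*>\tau$, then the segments $P_1P_2,\dots,P_\tau P_{\tau+1}$ lie on the tradeoff curve, and the curve has more than $\tau$ corner points.
\end{enumerate}
\end{theorem}

We record four consequences before turning to the proof.
\begin{enumerate}
\item Let $\hat\ell_m$ be the least $\ell\ge1$ for which $m^*\le m$. By the last statement of Proposition~\ref{prop:facts} and the bound $m^*\le p$, the index $m^*$ is nonincreasing in $\ell$. Hence, for $m\le\tau$, \emph{the curve has at most $m$ corner points if and only if $\ell\ge\hat\ell_m$.}

\item If $k=d$, then $F_m(p)=m\binom{p+1}{m+1}$, and $\Delta_m(k)\le0$ reduces to $\ell\ge(d-m)/(m+1)^2$. For $d\ge3$ this gives
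\[ \hat\ell_1=\left\lceil\frac{d-1}{4}\right\rceil,\qquad \hat\ell_2=\left\lceil\frac{d-2}{9}\right\rceil. \]
The first value is Theorem~1 of \cite{YLSY}. For $\ell\ge\hat\ell_2$, the secure determinant codes of \cite{EKM} are optimal among all codes.

\item For $(k,d)=(31,32)$, the curve was determined in \cite{Shao} for $\ell\ge22$ and in \cite{YLSY} for $\ell\ge12$. Here $\hat\ell_1=8$ and $\hat\ell_2=4$. So the curve is determined for all $\ell\ge4$, and it has two corner points exactly when $4\le\ell\le7$.

\item \emph{If $\ell\ge k-3$, then $\cR=\cC$ for all $n$, $k$ and $d$.} Since $m^*\le p\le3$, it suffices to show that $m^*=3$ forces $d\ge4(k-1)$, that is, $r\ge3k-4$. If $m^*=3$, then $p=3$, $k\ge4$ and
\[ 0<\Delta_2(k)=(r+3)\left(r^2+kr+\tbinom k2\right)-(3r^2+9r+8)\tbinom k3. \]
Suppose that $r\le3k-5$. For $k=4$ the right-hand side equals $r(r-7)(r+2)-4r-14$, which is negative. For $k\ge5$ it is negative at $r=0$. It is also negative for $r\ge1$, because $r^2+kr+\binom k2\le r\big(4k-5+\binom k2\big)\le3r\binom k3$. This is a contradiction.

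For example, when $(k,d,\ell)=(4,12,1)$ the corner points are $(\frac{12}{30},\frac1{30})$, $(\frac{102}{272},\frac{11}{272})$ and $(\frac{820}{2187},\frac{91}{2187})$.
\end{enumerate}

\subsection{The points $P_m$ are achievable}\label{sec:ach}
We use the following properties of moulin codes \cite[Theorem~2, Proposition~4, Sections~5 and~6]{Moulin}. Let $1\le m\le k$, and let $\mathbb F$ be a field with at least $n$ elements.
\begin{enumerate}
\item There is an $\mathbb F$-linear $(n,k,d)$ exact-repair code with storage $\alpha_m(k)$, bandwidth $\beta_m(k)$ and file size $F_m(k)$.
\item The message $S_i^j$ does not depend on the helper set. It depends linearly on a vector $u_i\in\mathbb F^d$ attached to the helper, and any $d$ of these vectors span $\mathbb F^d$. Thus any $d$ messages to node $j$ determine all the others.
\item The messages from one helper to $c<k$ other nodes have joint rank at most
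\[ \rho_c=\alpha_m(k)-\alpha_m(k-c)=\sum_{i=0}^{c-1}\beta_m(k-i). \]
\end{enumerate}

Let $m\le p$, and label the wiretap nodes $1,\dots,\ell$. Take the messages $S_j^i$ with $i<j\le\ell$, together with the messages that $d+1-\ell$ further nodes send to $[\ell]$. These determine $S^1$ and hence $W_1$, then $S^2$ and $W_2$, and so on up to $S^\ell$. By \eqref{eq:id2}, the eavesdropper's view therefore has rank at most
\[ \sum_{c=1}^{\ell-1}\rho_c+(d+1-\ell)\rho_\ell=\sum_{i=0}^{\ell-1}(d-i)\beta_m(k-i)=F_m(k)-F_m(p). \]

We now precode as in secure network coding \cite{CaiYeung}. If $|\mathbb F|>\binom n\ell$, no vector space over $\mathbb F$ is a union of $\binom n\ell$ proper subspaces. We can thus choose, one at a time, $F_m(p)$ linear functionals of the stored file that are linearly independent modulo each possible view. Let $M$ be their values, and let the key be the values of a complementary set of functionals. Then $M$ is independent of every view, so $P_m\in\cR$. Consequently $\cC\subseteq\cR$.

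\section{A bound without the security condition}\label{sec:plain}
\subsection{Our approach}
Conditioning on the eavesdropper's view changes the distribution of the stored data. We therefore need a bound that uses only the regeneration property.

\begin{definition}
A \emph{repair system} consists of random variables $W_1,\dots,W_n$, where $n=d+1$, and functions $S_i^j$ of $W_i$, such that $H(W_j|S^j)=0$ for all $j$.
\end{definition}

No symmetry is assumed. We write $\av$ for the average over all $n!$ labelings of the nodes, and set
\begin{equation}\label{eq:abf}
a=\av H(W_1),\qquad b=\frac1d\av H(W_1,S^1_{[2:k]}),\qquad f=\av H(W_{[k]}).
\end{equation}
Note that $b\le\av H(S_2^1)$, and the inequality may be strict. Section~\ref{sec:secure} needs the bound in terms of the smaller quantity $b$, because the repair messages may be dependent and need not be functions of $k$ nodes.

\begin{theorem}\label{thm:plain}
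Let $k\le d$ and $0\le t\le\min\{\tau,k-1\}$. Every repair system satisfies
\[ f\le\mu_t(k)\,a+\nu_t(k)\,b. \]
\end{theorem}

The proof adds up four families of inequalities. Define
\[ h_j=\av H(W_{j+1}|W_{[j]})\quad(0\le j<k),\qquad x_j=\av H(S^1_{j+1}|W_{[j]})\quad(1\le j<k), \]
so that $h_0=a$ and $f=\sum_{j=0}^{k-1}h_j$.

\begin{lemma}\label{lem:chain}
For $1\le i\le k$,
\begin{equation}\label{eq:C}
h_{i-1}+\sum_{j=i}^{k-1}x_j\le(n-i)\,b.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:chain}.
\end{proof}

Next we measure the overlap among the messages that one node sends. For a node $y$, disjoint sets $J$ and $C$ not containing $y$, and an integer $s\ge0$, let
\begin{equation}\label{eq:E}
E(y,J,C;s)=\inf_Z\Big\{\sum_{i\in J}H(S_y^i|Z,W_C)+s\,I(W_y;Z|W_C)\Big\}.
\end{equation}
The infimum is over all finite $Z$ jointly distributed with the system. It is the cost of describing the messages by one common description, charged $s$ times, and by private descriptions. Let $E_j^c(s)$ be the average of \eqref{eq:E} over all $y,J,C$ with $|J|=j$ and $|C|=c$, and write $E_j=E_j^0$. Taking $Z$ constant or $Z=W_y$ shows that $E_0^c(s)=E_j^c(0)=0$.

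The expression in \eqref{eq:E} depends only on the law of $(Z,W_y,W_C)$. So $Z$ may be regenerated from $(W_y,W_C)$ with fresh randomness. For such a $Z$, enlarging $C$ increases neither term. Hence
\begin{equation}\label{eq:mono}
E_j^{c+1}(s)\le E_j^c(s).
\end{equation}
The choice $y=j+1$, $J=[j]$ and $Z=W_{[j]}$ gives the second family:
\begin{equation}\label{eq:L}
E_j(t)+t\,h_j\le j\,x_j+t\,a,\qquad 1\le j\le k-1.
\end{equation}

In the last two families, only $u$ of the $k$ nodes are repaired. The other $k-u$ nodes come last in \eqref{eq:T}, whereas in \eqref{eq:S} their contents are given in advance.

\begin{lemma}\label{lem:order}
For $1\le u\le k$ and $t\ge1$,
\begin{equation}\label{eq:T}
t f+\sum_{j<u}E_j(t-1)+\sum_{j=u}^{k-1}E_j(t)
\le(tk-u)a+\sum_{j=u}^{k-1}(j-u)x_j+\sum_{j<u}E_j(t)+(n-u)E_u(t).
\end{equation}
For $1\le u\le k-1$ and $s\ge1$,
\begin{equation}\label{eq:S}
s\sum_{j=k-u}^{k-1}h_j-(s-1)u\,h_{k-u}+\sum_{j<u}E_j^{k-u}(s-1)
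\le\sum_{j<u}E_j^{k-u}(s)+N E_u^{k-u}(s).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:order}.
\end{proof}

We will not compute the coefficients of the combined inequality. The next proposition identifies them.

\begin{proposition}\label{prop:tight}
Let $1\le t\le k-1$ and $m\in\{t,t+1\}$. One can assign numbers to all the quantities above so that
\begin{itemize}
\item $(a,b,f)=(\alpha_m(k),\beta_m(k),F_m(k))$, $h_0=a$ and $\sum_jh_j=f$;
\item $E_j^c(s)$ does not depend on $c$, and vanishes if $j=0$ or $s=0$;
\item equality holds in \eqref{eq:C}, \eqref{eq:L} and \eqref{eq:T}, and in \eqref{eq:S} for $s\in\{1,2\}$.
\end{itemize}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:tight}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plain}}
For $t=0$, summing \eqref{eq:C} over $i$ and dropping the $x_j$ gives $f\le F_1(k)\,b$, which is the claim.

Let $t\ge1$. We give weight $\lambda_i$ to \eqref{eq:C} and weight $z_j$ to \eqref{eq:L}. For $1\le u\le k-1$, we give weight $w_u^t$ to \eqref{eq:T}, and weight $w_u^s$ to \eqref{eq:S} for each $1\le s<t$. Put
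\[
\Omega_j^s=\sum_{u=j}^{k-1}w_u^s,\qquad
G_j=\Omega_1^t-\Omega_{j+1}^t,\qquad
K_j=\sum_{s=1}^{t-1}\Big(s\,\Omega_{k-j}^s-(s-1)(k-j)\,w_{k-j}^s\Big).
\]

\begin{proposition}\label{prop:weights}
If $1\le t\le\min\{\tau,k-1\}$, there are nonnegative weights such that $\lambda_1=z_1$ and
\begin{align}
(n-j)w_j^t&=z_j+\Omega_1^t-2\Omega_{j+1}^t,&&1\le j\le k-1,\label{eq:M1}\\
Nw_j^s&=\Omega_{j+1}^{s+1}-\Omega_{j+1}^s,&&1\le j\le k-1,\ 1\le s<t,\label{eq:M2}\\
\lambda_{j+1}&=(j+1)z_{j+1}-jz_j+G_j,&&1\le j\le k-2,\label{eq:M3}\\
\lambda_{j+1}&=t+1-tz_j-K_j,&&1\le j\le k-1.\label{eq:M4}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

Add the inequalities with these weights, and collect the terms for each $1\le j\le k-1$.
\begin{enumerate}
\item The coefficient of $x_j$ is $\sum_{i\le j}\lambda_i$ on the left and $jz_j+\sum_{u\le j}(j-u)w_u^t$ on the right. They are equal by \eqref{eq:M3}.
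\item The coefficient of $E_j(t)$ is $z_j+G_j$ on the left and $\Omega_{j+1}^t+(n-j)w_j^t$ on the right. They are equal by \eqref{eq:M1}.
\item Apart from the multiple $t\Omega_1^tf$ contributed by \eqref{eq:T}, the coefficient of $h_j$ on the left is $\lambda_{j+1}+tz_j+K_j$. This equals $t+1$ by \eqref{eq:M4}.
\item Let $1\le s<t$, and put $\epsilon_u=E_j^{k-u}(s)$ for $j\le u\le k-1$. By \eqref{eq:mono}, $\epsilon_u$ is nondecreasing in $u$ and is at most $E_j(s)$. So the terms $E_j^c(s)$ on the left exceed those on the right by at least
\[
\sum_{u>j}(w_u^{s+1}-w_u^s)\epsilon_u-Nw_j^s\epsilon_j
=\sum_{u>j}Nw_{u-1}^s(\epsilon_u-\epsilon_{u-1})\ge0,
\]
where we used \eqref{eq:M2} and summation by parts.
\end{enumerate}
Since $\sum_{j\ge1}h_j=f-a$, what remains is
\[ (t+1+t\Omega_1^t)\,f\le\mu'a+\nu'b \]
for some constants $\mu'$ and $\nu'$. As $t\le3$, only $s\in\{1,2\}$ occurs in \eqref{eq:S}. Every step is therefore an equality for the numbers in Proposition~\ref{prop:tight}. After division by $t+1+t\Omega_1^t$, the constants solve \eqref{eq:munu}, so they are $\mu_t(k)$ and $\nu_t(k)$. This proves Theorem~\ref{thm:plain}.

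\section{Proof of Theorem~\ref{thm:main}}\label{sec:secure}
Consider a secure code with $n=d+1$. For $p\le\kappa\le k$, let $L$ and $K$ be disjoint sets of sizes $k-\kappa$ and $\kappa$, and let $i\in K$. Averaging over all such choices, define
\[
a_\kappa=\av H(W_i|S^L),\qquad
b_\kappa=\frac{\av H(W_i,S^i_{K\setminus\{i\}}|S^L)}{\kappa+r},\qquad
f_\kappa=\av H(W_K|S^L).
\]
Then $a_k\le\alpha$ and $b_k\le\beta$. When $|L|=\ell$, the pair $(W_K,S^L)$ determines $k$ nodes. Hence
\begin{equation}\label{eq:Bs}
B_s=\av H(M|S^L)\le f_p.
\end{equation}

\begin{lemma}\label{lem:step}
For $p<\kappa\le k$ and $0\le t\le\min\{\tau,p\}$,
\begin{align}
f_\kappa&\le\mu_t(\kappa)\,a_\kappa+\nu_t(\kappa)\,b_\kappa,\label{eq:s1}\\
a_{\kappa-1}&\le a_\kappa-b_\kappa,\label{eq:s2}\\
f_{\kappa-1}&\le f_\kappa-(\kappa+r)\,b_\kappa.\label{eq:s3}
\end{align}
\end{lemma}
\begin{proof}
A value of $S^L$ fixes $W_L$. Given that value, the other $\kappa+N$ nodes form a repair system with parameters $(\kappa,\kappa+r)$. If $\tau=3$, then $N\ge3(k-1)\ge3(\kappa-1)$, so Theorem~\ref{thm:plain} applies to this system for $t=3$ as well. Averaging gives \eqref{eq:s1}.

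Given $S^L$, the messages from the $\kappa+r$ nodes outside $L\cup\{i\}$ determine $S^i$ and $W_i$. With $j$ denoting one of those nodes,
\[ b_\kappa\le\av H(S_j^i|S^L)\le\av I(W_j;S^i|S^L)=a_\kappa-a_{\kappa-1}. \]
Finally, $(W_i,S^i_{K\setminus\{i\}})$ is a function of $W_K$ and also of $S^i$. Therefore
\[ H(W_K|S^L)\ge H(W_i,S^i_{K\setminus\{i\}}|S^L)+H(W_{K\setminus\{i\}}|S^L,S^i), \]
which gives \eqref{eq:s3}.
\end{proof}

Call a linear inequality in the $a_\kappa,b_\kappa,f_\kappa$ \emph{tight} (or \emph{strict}) \emph{at mode $m$} if it holds with equality (or strictly) after substituting $\alpha_m(\kappa),\beta_m(\kappa),F_m(\kappa)$. By \eqref{eq:id1} and \eqref{eq:id2}, the inequalities \eqref{eq:s2} and \eqref{eq:s3} are tight at every mode. The inequality \eqref{eq:s1} is tight at modes $t$ and $t+1$. For $t\ge1$ it is strict at mode $t-1$, by Proposition~\ref{prop:facts}.

\begin{lemma}\label{lem:segment}
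Let $p<\kappa\le k$ and $0\le t\le\min\{\tau,p\}$, and suppose that $\Delta_t(j)\ge0$ for $p<j<\kappa$. Then
\begin{equation}\label{eq:seg}
f_p\le A\,a_\kappa+B\,b_\kappa
\end{equation}
for constants $A\ge0$ and $B$, where $B$ has the sign of $\Delta_t(\kappa)$. The inequality is tight at modes $t$ and $t+1$. If $t\ge1$, it is strict at mode $t-1$.
\end{lemma}
\begin{proof}
Suppose that we have an inequality
\begin{equation}\label{eq:ind}
f_p\le U a_{j-1}+V f_{j-1},\qquad U,V\ge0,\quad (U,V)\ne(0,0),
\end{equation}
that is tight at modes $t$ and $t+1$. For $j=p+1$ we can take $(U,V)=(0,1)$. Put $g=U+(j+r)V>0$. By \eqref{eq:s2} and \eqref{eq:s3},
\[ f_p\le Ua_j+Vf_j-g\,b_j. \]
Write $\mu=\mu_t(j)$ and $\nu=\nu_t(j)$. We can use \eqref{eq:s1} to eliminate either $b_j$ or $f_j$, obtaining
\begin{align}
f_p&\le(U+g\mu/\nu)\,a_j+V'f_j,\qquad V'=V-g/\nu,\label{eq:elimb}\\
f_p&\le(U+V\mu)\,a_j+\nu V'\,b_j.\label{eq:elimf}
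\end{align}
Both are tight at modes $t$ and $t+1$. Substituting these two modes in \eqref{eq:elimb} gives
\[ \Delta_t(j)=V'\big(F_{t+1}(j)\alpha_t(j)-F_t(j)\alpha_{t+1}(j)\big). \]
By Proposition~\ref{prop:facts}, $V'$ has the sign of $\Delta_t(j)$.

If $j<\kappa$, then $V'\ge0$, and \eqref{eq:elimb} is \eqref{eq:ind} with $j+1$ in place of $j$. Its coefficients are not both zero, since $F_t(p)$ and $F_{t+1}(p)$ are not both zero. If $j=\kappa$, then \eqref{eq:elimf} is the claim. At $j=p+1$, the inequality \eqref{eq:s1} enters with positive weight, and this gives strictness at mode $t-1$.
\end{proof}

\subsection{The horizontal and sloping parts of the curve}
Let $0\le t\le\tau$ with $t<m^*$. Then $\Delta_t(k)>0$. Since $\alpha_{t+1}(j)/\alpha_t(j)$ is nondecreasing in $j$, we have $\Delta_t(j)>0$ for all $p<j\le k$. So \eqref{eq:seg} holds with $B>0$ for every $p<\kappa\le k$. Taking $\kappa=k$ and using \eqref{eq:Bs}, we find that $\cR$ lies in a half-plane
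\begin{equation}\label{eq:half}
A_t\bar\alpha+B_t\bar\beta\ge1,\qquad A_t\ge0,\quad B_t>0.
\end{equation}
For $t=0$, tightness at mode $0$ gives $A_0=0$, so the boundary line is the horizontal line through $P_1$. For $t\ge1$ it is the line through $P_t$ and $P_{t+1}$. Consecutive lines are distinct, because the inequality of index $t\ge1$ is strict at mode $t-1$, where that of index $t-1$ is tight.

\subsection{The vertical part of the curve}
Suppose that $m=m^*\le\tau$. Let $\kappa_0$ be the least $\kappa>p$ with $\Delta_m(\kappa)\le0$, so that $\kappa_0\le k$. We claim that
\begin{equation}\label{eq:vert}
f_p\le\frac{F_m(p)}{\alpha_m(\kappa)}\,a_\kappa,\qquad\kappa_0\le\kappa\le k.
\end{equation}
For each such $\kappa$, the previous subsection with $t=m-1$ gives an inequality of the form \eqref{eq:seg} that has $B>0$ and is tight at mode $m$. It suffices to find another one that has $B\le0$ and is tight at mode $m$. A convex combination of the two then has $B=0$, and tightness at mode $m$ forces it to be \eqref{eq:vert}.

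For $\kappa=\kappa_0$, Lemma~\ref{lem:segment} with $t=m$ supplies the second inequality. For $\kappa>\kappa_0$, it follows from \eqref{eq:vert} at $\kappa-1$ and \eqref{eq:s2}. This proves the claim by induction. Taking $\kappa=k$, we obtain
\begin{equation}\label{eq:vertical}
\bar\alpha\ge\frac{\alpha_{m^*}(k)}{F_{m^*}(p)}.
\end{equation}

We can now finish the proof. If $m^*\le\tau$, the half-planes \eqref{eq:half} for $0\le t<m^*$ and \eqref{eq:vertical} intersect in $\cC$. Together with Section~\ref{sec:ach}, this gives $\cR=\cC$. Each of $P_1,\dots,P_{m^*}$ lies on two distinct supporting lines, so it is a corner point.

If $m^*>\tau$, then \eqref{eq:half} holds for $0\le t\le\tau$. The achievable segments $P_1P_2,\dots,P_\tau P_{\tau+1}$ thus lie on the curve, and $P_1,\dots,P_\tau$ are corner points. The region $\cR$ is the sum of $\mathbb R^2_{\ge0}$ and the convex hull of its corner points. Since $P_{\tau+1}\in\cR$ has smaller storage than $P_1,\dots,P_\tau$, there is a further corner point. Theorem~\ref{thm:main} is proved.

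\section{Conclusion and discussion}\label{sec:concl}
For arbitrary codes and all $(n,k,d,\ell)$, we have decided whether the secure tradeoff curve has at most two corner points, and we have determined it when it does. The same holds for three corner points when $d\ge4(k-1)$, and the curve is known completely when $\ell\ge k-3$.

We have not determined the whole curve when $m^*>\tau$. The argument of Section~\ref{sec:secure} applies to any $t$ for which the inequality of Theorem~\ref{thm:plain} is available, so the obstacle lies in that theorem. For $t=3$, our proof that the weights are nonnegative uses $d\ge4(k-1)$. For $t\ge4$, one would need a substitute for \eqref{eq:S} that is tight for $3\le s<t$.

\appendices
\section{Proof of Proposition~\ref{prop:facts}}\label{app:facts}
For $t=0$ we have $\mu_0=0$, $\nu_0=F_1$ and $\alpha_1/\alpha_0=\kappa+r$, and the claims are immediate. Let $t\ge1$. It is shown in \cite[Section~2.4]{TianLin} that the three determinants
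\begin{equation}\label{eq:dets}
\alpha_t\beta_{t+1}-\alpha_{t+1}\beta_t,\qquad
F_{t+1}\alpha_t-F_t\alpha_{t+1},\qquad
F_t\beta_{t+1}-F_{t+1}\beta_t
\end{equation}
are positive for $1\le t\le\kappa-1$. Cramer's rule gives statement~1 and $\mu_t>0$.

For the rest of statement~2, put $c_m=\mu_t\alpha_m+\nu_t\beta_m-F_m$ and
\[ \chi(q)=\mu_t-\kappa-N+\frac{\nu_tq}{\kappa}+\frac{\kappa+1}{q+1}. \]
From \eqref{eq:param}, $c_0\ge\chi(0)$ and $c_q-rc_{q-1}=\binom\kappa q\chi(q)$ for $1\le q\le\kappa$. Since $c_t=c_{t+1}=0$, we have $\chi(t+1)=0$. If $c_{t-1}\le0$, then also $\chi(t)\ge0$. By strict convexity, $\chi(q)>0$ for $0\le q<t$, and the recursion gives $c_{t-1}>0$. This contradiction shows that $c_{t-1}>0$.

For statement~3, note that $\alpha_{t+1}/\alpha_t=r+\binom{\kappa}{t+1}/\alpha_t$, and that $\binom\kappa q/\binom\kappa{t+1}$ is nonincreasing in $\kappa$ for $q\le t$. Finally, by \eqref{eq:id2}, the quantity $F_{t+1}(\kappa)F_t(\kappa-1)-F_t(\kappa)F_{t+1}(\kappa-1)$ is $\kappa+r$ times the third determinant in \eqref{eq:dets}.

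\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
For $1\le i\le k$ let
\[ D_i=\av H(W_i,S^i_{[i+1:k]}|W_{[i-1]}),\qquad \sigma_i=\av H(S^i_{i+1}|W_{[i-1]}). \]
Given $W_{[i-1]}$, the $n-i$ messages $S^i_{[i+1:n]}$ determine $W_i$. Hence $D_i\le(n-i)\sigma_i$. For $i<k$, expanding $S^i_{i+1}$ first gives
\[ D_i\ge\sigma_i+\av H(W_i,S^i_{[i+2:k]}|W_{[i-1]},W_{i+1})=\sigma_i+D_{i+1}. \]
It follows that $D_{i+1}/(n-i-1)\le D_i/(n-i)$. Since $D_1=(n-1)b$, we get $D_i\le(n-i)b$. On the other hand, expanding $W_i$ first gives
\[ D_i\ge h_{i-1}+\sum_{j=i+1}^k\av H(S_j^i|W_{[j-1]})=h_{i-1}+\sum_{j=i}^{k-1}x_j. \]

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}
Fix a labeling, and let $J_j=[\min\{j-1,u\}]$ for $j\in[n]$. For each $j$, choose $Z_j$ within $\varepsilon$ of the infimum $E(j,J_j,\emptyset;t)$. Generate $Z_j$ from $W_j$, with independent randomness at different nodes. Put
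\[ Z=(Z_1,\dots,Z_n),\qquad Y_j=(W_{[j-1]},Z). \]

For $i\le u$, the tuple $(W_i,S^i_{[i+1:k]})$ is a function of $W_{[i-1]}$ and $S^i_{[i+1:n]}$. Therefore
\[
H(W_i|Y_i)+\sum_{j=i+1}^kH(S_j^i|Y_j)\le H(W_i,S^i_{[i+1:k]}|Y_i)\le\sum_{j=i+1}^nH(S_j^i|Z_j).
\]
Summing over $i\le u$ gives
\begin{equation}\label{eq:a1}
\sum_{j=1}^uH(W_j|Y_j)+\sum_{j=1}^k\sum_{i\in J_j}H(S_j^i|Y_j)\le\sum_{j=1}^n\sum_{i\in J_j}H(S_j^i|Z_j).
\end{equation}
By conditional independence, $I(W_{[n]};Z)=H(Z)-\sum_jH(Z_j|W_j)\le\sum_jI(W_j;Z_j)$. Hence
\begin{equation}\label{eq:a2}
\sum_{j=1}^kI(W_j;Y_j)=\sum_{j=1}^kH(W_j)-H(W_{[k]}|Z)
\le\sum_{j=1}^kH(W_j)-H(W_{[k]})+\sum_{j=1}^nI(W_j;Z_j).
\end{equation}

Add $t$ times \eqref{eq:a2} to \eqref{eq:a1}. Averaged over labelings, the right-hand side is at most
\[ t(ka-f)+\sum_{j<u}E_j(t)+(n-u)E_u(t)+n\varepsilon. \]
On the left-hand side, a node $j\le u$ contributes
\[
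H(W_j)+\sum_{i<j}H(S_j^i|Y_j)+(t-1)I(W_j;Y_j)\ge H(W_j)+E(j,[j-1],\emptyset;t-1).
\]
A node $j$ with $u<j\le k$ contributes
\[
\sum_{i\le u}H(S_j^i|Y_j)+t\,I(W_j;Y_j)\ge E(j,[j-1],\emptyset;t)-\sum_{u<i<j}H(S_j^i|W_{[j-1]}).
\]
Here we added the terms with $u<i<j$, subtracted them again, and dropped $Z$ from the conditioning in the subtracted terms. The averages of these two lower bounds are $a+E_{j-1}(t-1)$ and $E_{j-1}(t)-(j-1-u)x_{j-1}$. Letting $\varepsilon\to0$ proves \eqref{eq:T}.

For \eqref{eq:S}, fix a set $C$ of $k-u$ nodes and a value of $W_C$. The remaining $u+N$ nodes form a repair system. Apply \eqref{eq:T} to it, with $k$ replaced by $u$ and $t$ by $s$. The two sums that start at $j=u$ are then empty. Now average over $C$ and over the value of $W_C$. The quantity $a$ becomes $h_{k-u}$, and $f$ becomes $\sum_{j=k-u}^{k-1}h_j$. The cost $E_j$ becomes $E_j^{k-u}$, because the law of $Z$ in \eqref{eq:E} can be chosen separately for each value of $W_C$. The result is \eqref{eq:S}.

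\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}
Take $a=\alpha_m(k)$, $b=\beta_m(k)$ and $f=F_m(k)$, and let
\[ h_j=a-\binom jm,\qquad x_j=b-\binom{j-1}{m-1},\qquad E_j^c(s)=jb-\phi_j(s), \]
where
\[ \phi_j(s)=\sum_q(q-s)^+\binom jq\alpha_{m-q}(k-j). \]
Then $h_0=a$ and $\sum_jh_j=f$. Repeated use of \eqref{eq:id1} gives $\phi_j(0)=j\alpha_{m-1}(k-1)=jb$, so $E_j^c(0)=0$. Equality in \eqref{eq:C} follows from $a-Nb=\binom{k-1}m$. Since $m\in\{t,t+1\}$, we have $\phi_j(t)=(m-t)\binom jm$, which gives equality in \eqref{eq:L}.

Let $Q$ range over the $(m+1)$-subsets of $[k]$, and put $X_Q=|Q\cap[u]|$. We claim that for $s\ge1$,
\begin{equation}\label{eq:count}
\sum_{j<u}\big(\phi_j(s-1)-\phi_j(s)\big)-N\phi_u(s)=\sum_Q(X_Q-s)^+.
\end{equation}
Both sides vanish at $u=0$. By Pascal's rule and \eqref{eq:id1},
\begin{align*}
\phi_u(s-1)-\phi_u(s)&=\sum_{q\ge s}\binom uq\alpha_{m-q}(k-u),\\
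\phi_{u+1}(s)-\phi_u(s)&=\sum_{q\ge s}\binom uq\alpha_{m-q-1}(k-u-1).
\end{align*}
Using \eqref{eq:id1} again, passing from $u$ to $u+1$ increases the left-hand side of \eqref{eq:count} by $\sum_{q\ge s}\binom uq\binom{k-u-1}{m-q}$. This is the number of sets $Q$ with $u+1\in Q$ and $X_Q\ge s$, which is also the increase of the right-hand side. The claim follows.

We also have $u(a-Nb)=\sum_QX_Q$ and $ka-f=\sum_Q1$. Together with \eqref{eq:count}, these show that the left-hand side of \eqref{eq:T} minus its right-hand side equals
\[
-\sum_Q(t-X_Q)^++\sum_{j=u}^{k-1}\left[(j-u)\binom{j-1}{m-1}-(m-t)\left(\binom jm-\binom um\right)\right].
\]
Let $X_Q'=m+1-X_Q$ be the number of elements of $Q$ outside $[u]$. Classifying $Q$ by its largest element $j+1$, we see that the second sum equals
\[ \sum_Q\big[(X_Q'-1)^+-(m-t)\mathbf 1\{X_Q'\ge2\}\big]. \]
For $m=t$ the summand is $(X_Q'-1)^+$, and for $m=t+1$ it is $(X_Q'-2)^+$. In both cases it equals $(t-X_Q)^+$, so \eqref{eq:T} is an equality.

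Finally, the number of sets $Q$ with $X_Q\ge1$ is $\sum_{j=k-u}^{k-1}\binom jm$, and the number with $X_Q=1$ is $u\binom{k-u}m$. Hence the left-hand side of \eqref{eq:S} minus its right-hand side equals
\[ \sum_Q\big[X_Q-s\,\mathbf 1\{X_Q\ge1\}+(s-1)\mathbf 1\{X_Q=1\}-(X_Q-s)^+\big]. \]
Every summand is zero when $s\in\{1,2\}$.

\section{Proof of Proposition~\ref{prop:weights}}\label{app:weights}
We use Brouwer's fixed point theorem. Given $z=(z_1,\dots,z_{k-1})$ and a number $\omega$, define successively for $j=k-1,\dots,1$
\begin{equation}\label{eq:wdef}
q_j=z_j+\omega-2\Omega_{j+1}^t,\qquad w_j^t=\frac{\max\{q_j,0\}}{n-j}.
\end{equation}
Then define $w^{t-1},\dots,w^1$ by \eqref{eq:M2}. We have $w^s_{k-1}=0$ and
\[ \Omega_j^{s+1}-\Omega_j^s=(N-1)w_j^s+w_j^{s+1}. \]
By downward induction on $j$, all $w_j^s$ are nonnegative and $\Omega_j^s\le\Omega_j^{s+1}$. Next put
\[ \omega'=\Omega_1^t,\qquad y_j=1-\frac{G_j+K_j}{t+1},\qquad z_1'=y_1, \]
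and
\begin{equation}\label{eq:zrec}
(j+1)z'_{j+1}=(j-t)z'_j+(t+1)y_j,\qquad1\le j\le k-2.
\end{equation}
Thus $z_2'=y_1$ if $k\ge3$. For $j\ge t$, the number $z'_{j+1}$ is a convex combination of $z_j'$ and $y_j$.

The map $(z,\omega)\mapsto(z',\omega')$ is continuous. Suppose that it has a fixed point at which all $q_j\ge0$. Then \eqref{eq:M1} and \eqref{eq:M2} hold. Set $\lambda_1=z_1$ and define the other $\lambda_i$ by \eqref{eq:M4}. Then \eqref{eq:zrec} gives \eqref{eq:M3}. So it remains to find such a fixed point with $z_j\ge0$ and $tz_j+K_j\le t+1$ for all $j$.

\subsection{The case $t\le2$}
Consider the compact convex set
\[ 1\ge z_1\ge\dots\ge z_{k-1}\ge0,\qquad0\le\omega\le1. \]
On this set $q_{k-1}\ge0$. If $q_j\ge0$, then $n-j\ge2$ gives
\[ q_{j-1}=\Big(1-\frac2{n-j}\Big)q_j+z_{j-1}-z_j\ge0. \]
Hence all $q_j\ge0$, and
\[ 2\omega'=z_1+\omega-\Big(1-\frac2{n-1}\Big)q_1\le2. \]
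We have $K_j=0$ if $t=1$, and $K_j=\Omega^1_{k-j}$ if $t=2$. So $G_j$ and $K_j$ are nondecreasing in $j$ and lie in $[0,1]$. It follows that $y_j$ is nonincreasing and lies in $[0,1]$. Induction in \eqref{eq:zrec} now gives $y_j\le z'_{j+1}\le z'_j\le1$.

The set is therefore mapped into itself, and a fixed point exists. At that point $tz_j+K_j\le t+1$.

\subsection{The case $t=3$}
Here $N\ge3(k-1)$. Consider the box
\[ \tfrac35\le z_j\le\tfrac76,\qquad0\le\omega\le\tfrac35. \]
By \eqref{eq:wdef}, $\omega'\le\frac{k-1}N\big(\frac76+\frac35\big)<\frac35$. By \eqref{eq:M2}, $w_j^2\le\frac3{5N}$. Hence $\Omega_j^2$ and $jw_j^2$ are at most $\frac15$, and likewise $\Omega_j^1\le\frac1{15}$. Thus
\[
-\tfrac15\le K_j=2\Omega^2_{k-j}-(k-j)w^2_{k-j}+\Omega^1_{k-j}\le\tfrac7{15},
\qquad \tfrac{11}{15}\le y_j\le\tfrac{21}{20}.
\]
Now $z_1'=z_2'=y_1$, and $z_3'=(4y_2-y_1)/3$ lies in $[\frac{113}{180},\frac{52}{45}]\subset[\frac35,\frac76]$. The later $z_j'$ are convex combinations of numbers in $[\frac35,\frac76]$.

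The box is therefore mapped into itself, and a fixed point exists. At that point $\Omega^3_{j+1}\le\omega$, so $q_j\ge z_j-\omega\ge0$. Also $3z_j+K_j\le\frac72+\frac7{15}<4$. This completes the proof.

\end{document}
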